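\documentclass{article}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,boxedminipage,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\sn}[1]{\|#1\|_\sigma}
\newcommand{\fn}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}

\title{Approximating the Optimal Value of $\ell_1$-Regularized Rank-$1$ Tensor Approximation along the Whole Regularization Path, with Exponents Tight under Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

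\begin{document}
\maketitle

\begin{abstract}
A deterministic polynomial-time algorithm is given for estimating the optimal value of $\ell_1$-regularized sparse rank-$1$ approximation to a tensor of any fixed order $d\geq3$ and dimension $n$. Its output lies between the optimal values for $\A/\alpha$ and for $\A$. When all modes share the parameter $\omega=n^\gamma\|\A\|_\infty$, one can take $\alpha=n^{e(\gamma)+\varepsilon}$ for any fixed $\varepsilon>0$, where $e$ is an explicit piecewise linear function with maximum $(d-1)/4$. Under the planted clique hypothesis this exponent is optimal at every scale of $\omega$. We also determine, under the same hypothesis, the exponent of the usual approximation ratio for $\gamma<0$. The analysis shows that a semidefinite relaxation of constant level exceeds the spectral norm $\sn\A$ by at most $n^\varepsilon(\fn\A/\sn\A)^{(d-2)/(2d-2)}$. The algorithm estimates the value; in general it does not return vectors attaining the estimate.
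\end{abstract}

\section{Introduction}

Sparse rank-$1$ approximation looks for the dominant component of a data tensor among those that involve few coordinates. It is a basic step in sparse higher-order PCA and sparse tensor decomposition \cite{allen,sun}. A standard model maximizes the correlation between the tensor $\A$ and a rank-$1$ tensor, minus $\ell_1$ penalties on the factors. It is NP-hard even without the penalties, so it is natural to ask how well it can be approximated, and how the answer depends on the regularization parameter.

Mao and Yang \cite{mao1} designed approximation algorithms for this model, following their work on the $\ell_0$-constrained one \cite{mao0}. For a $d$-th order tensor of dimension $n$ and a parameter $\omega<1/\sqrt n$, their better ratio is $(1-\omega\sqrt n+\omega)^d\,n^{-(d-2)/2}$. It bounds the correlation term and not the regularized objective. For $\omega=0$ the optimal value is the spectral norm, and the factor $n^{(d-2)/2}$ is due to He, Li and Zhang \cite{hlz}. In polynomial time, this factor has been improved only by logarithms \cite{so,hjlz,bgglt,jwx}, even for estimating the value; see \cite[Remark 2]{thz}. The exponent $(d-2)/4$ is known to be attainable for nonnegative tensors \cite{bgglt} and for random tensors \cite{hss,bgl}, and it is conditionally a lower bound in general \cite{bv,thz}. Polynomial improvements for the related $2\to q$ matrix norm were obtained recently in \cite{ht}.

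In this paper we determine how well the optimal value $\varphi(\A)$ of the regularized problem can be estimated in polynomial time. Write the common parameter as $\omega=n^\gamma\|\A\|_\infty$, and define
\begin{equation}\label{eq:e}
e(\gamma):=\begin{cases}
(d-2)/4, & \gamma\leq-1/2,\\
d/4+\gamma, & -1/2\leq\gamma\leq-1/4,\\
(d-1)/4, & -1/4\leq\gamma\leq0,\\
(d-1)/4-\gamma/2, & 0\leq\gamma\leq(d-1)/2,\\
0, & \gamma\geq(d-1)/2.
\end{cases}
\end{equation}
For fixed $d\geq3$ and $\varepsilon>0$, and large $n$, we compute a number $v$ with $\varphi(\A/\alpha)\leq v\leq\varphi(\A)$, where $\alpha=n^{e(\gamma)+\varepsilon}$. For fixed $\gamma<0$ the optimal value is positive, and $v$ is also within a factor $n^{\bar e(\gamma)+\varepsilon}$ of it, where
\begin{equation}\label{eq:ebar}
\bar e(\gamma):=d/4+\max\{\gamma,-1/2\}.
\end{equation}
Under the planted clique hypothesis, neither exponent can be lowered. If the modes have different parameters, $\alpha=n^{(d-1)/4+\varepsilon}$ is always achieved. The experiments in \cite{mao1} normalize $\|\A\|_\infty=1$ and take $\omega$ just below $1/\sqrt n$. This is the first breakpoint of \eqref{eq:e}, beyond which regularization starts to make the problem harder.

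The main work is to bound the value of the sum-of-squares relaxation of constant level by
\begin{equation}\label{eq:intro}
n^\varepsilon\,\fn\A^{\frac{d-2}{2d-2}}\,\sn\A^{\frac{d}{2d-2}} .
\end{equation}
In particular the relaxation is within $n^{(d-2)/4+\varepsilon}$ of the spectral norm. That consequence is not enough for $\gamma>0$, where we need the dependence on $\fn\A$ in \eqref{eq:intro}. We prove \eqref{eq:intro} by comparing the relaxation with the spectral norms of Kronecker powers of $\A$, and then bounding these through random tensor networks. The second step is not algorithmic, which is why we obtain values and not vectors. The degree of the polynomial running time grows very fast as $\varepsilon\to0$.

Sect.~\ref{sec:model} states the model and the two notions of approximation. Sect.~\ref{sec:alg} presents and analyzes the algorithms. Sect.~\ref{sec:hard} constructs the hard examples, and Sect.~\ref{sec:concl} concludes.

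{\bf Notation.} We write $\A\x_1\cdots\x_d:=\langle\A,\x_1\circ\cdots\circ\x_d\rangle$. Its maximum over unit vectors is the spectral norm $\sn\A$. The Frobenius norm is $\fn\A$, the largest absolute entry is $\|\A\|_\infty$, and $\|\x\|$ is the Euclidean norm. A mode-$j$ fiber is obtained by fixing all indices except the $j$-th. The Kronecker power $\A^{\otimes k}$ is the $d$-th order tensor of size $n_1^k\times\cdots\times n_d^k$ whose $j$-th mode collects the $j$-th modes of $k$ copies of $\A$. The tensor $\A\times_jP$ is obtained by applying the matrix $P$ to every mode-$j$ fiber. We put $[k]:=\{1,\ldots,k\}$ and
\[
\theta:=\frac{d-2}{2d-2},\qquad\text{so that}\qquad 1-\theta=\frac d{2d-2}.
\]

\section{$\ell_1$-Regularized Rank-$1$ Approximation and Its Value}\label{sec:model}

Let $\A\in\R^{n_1\times\cdots\times n_d}$ be nonzero, with $d\geq3$ and $n_j\leq n$ for all $j$. Let $\omega_1,\ldots,\omega_d\geq0$. The model of \cite{mao1} is
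\begin{equation}\label{prob}
\begin{split}
\varphi(\A):=\max~&\A\x_1\cdots\x_d-\sum\nolimits_{j=1}^d\omega_j\|\x_j\|_1\\
{\rm s.t.}~&\x_j\in\R^{n_j},~\|\x_j\|=1,~1\leq j\leq d.
\end{split}
\end{equation}
The value $\varphi(\A)$ can have either sign, and we will see that even the sign can be hard to determine. As is usual for a reward minus a cost, we therefore put the approximation factor on the reward. We call $v$ an \emph{$\alpha$-estimate} if
\begin{equation}\label{eq:estimate}
\varphi(\A/\alpha)\leq v\leq\varphi(\A),
\end{equation}
with the same parameters $\omega_j$ on both sides. Since the sign of $\x_1$ is free, $\varphi(\A/\alpha)$ is nonincreasing in $\alpha$. When $\varphi(\A)>0$, we also consider the usual notion, and say that $v$ has \emph{ratio $\alpha$} if
\begin{equation}\label{eq:ratio}
\varphi(\A)/\alpha\leq v\leq\varphi(\A).
\end{equation}
The two notions coincide when all the $\omega_j$ vanish.

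Throughout, $d$ and the rational number $\varepsilon>0$ are fixed and the input is rational. Radicals are evaluated to any prescribed precision. ``Large $n$'' in Sect.~\ref{sec:alg} means $n\geq n_0(d,\varepsilon)$.

\section{Approximation Algorithms and Approximation Bounds}\label{sec:alg}

We prepare one tool for very sparse solutions and one for dense solutions. For a vector $\mathbf a$, let $\psi(\mathbf a,\omega):=\max_{\|\y\|=1}\langle\mathbf a,\y\rangle-\omega\|\y\|_1$. By \cite[Lemma 3.1]{mao1},
\[
\psi(\mathbf a,\omega)=\begin{cases}
\big(\sum_i(|\mathbf a(i)|-\omega)_+^2\big)^{1/2},&\|\mathbf a\|_\infty>\omega,\\
\|\mathbf a\|_\infty-\omega,&\text{otherwise}.
\end{cases}
\]
Enumerating fibers as in \cite{chan,mao0}, put
\begin{equation}\label{eq:v1}
v_1:=\max\Big\{\psi(\mathbf a,\omega_j)-\sum\nolimits_{k\neq j}\omega_k~:~j\in[d],~\mathbf a\text{ a mode-$j$ fiber of }\A\Big\}.
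\end{equation}

\begin{lemma}\label{lem:fiber}
We have $\|\A\|_\infty-\sum_j\omega_j\leq v_1\leq\varphi(\A)$. If $\x_1,\ldots,\x_d$ are unit vectors and $\prod_{k\neq j}\|\x_k\|_1\leq\alpha$ for some $j$, then
\[
\alpha^{-1}\A\x_1\cdots\x_d-\sum\nolimits_k\omega_k\|\x_k\|_1\leq v_1 .
\]
\end{lemma}
\begin{proof}
The number $v_1$ is the best objective value among points in which all factors but one are standard basis vectors. This gives the first claim. For the second, expand the $\x_k$, $k\neq j$, in the standard basis. We get $\A\x_1\cdots\x_d\leq\alpha|\langle\mathbf a,\x_j\rangle|$ for some mode-$j$ fiber $\mathbf a$. It remains to use $\|\x_k\|_1\geq1$.
\end{proof}

The second tool is the sum-of-squares relaxation \cite{lasserre,bks}. A \emph{pseudo-expectation of level $q$} is a linear functional $\pE$ on real polynomials of degree at most $2q$ in $\x_1,\ldots,\x_d$, such that $\pE1=1$ and $\pE f^2\geq0$ whenever $\deg f\leq q$. Consider the semidefinite program
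\begin{equation}\label{sdp}
\begin{split}
{\rm SDP}_q(\A):=\max~&\pE\,\A\x_1\cdots\x_d\\
{\rm s.t.}~&\pE\text{ is a pseudo-expectation of level }q,\\
&\pE\prod\nolimits_j\|\x_j\|^{2k_j}\leq1\quad\text{whenever }k_1+\cdots+k_d\leq q.
\end{split}
\end{equation}
Evaluation at unit vectors is feasible, so ${\rm SDP}_q(\A)\geq\sn\A$. All feasible moments lie in $[-1,1]$, and the uniform measure on a small cube around the origin is strictly feasible. Hence for fixed $q$ the ellipsoid method solves \eqref{sdp} to any prescribed accuracy in polynomial time \cite{gls}.

The algorithms are as follows. The level $q=q(d,\varepsilon)$ is given by Theorem~\ref{th:sdp}. When Algorithm~\ref{algA} is called on a subtensor, $d$ and $\theta$ refer to the order of that subtensor.

\medskip\noindent
\begin{boxedminipage}{0.97\textwidth}\small
\begin{equation}\label{algA}
{\rm Algorithm}~L={\rm dense\_bound}(\A)\tag{A}
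\end{equation}
1. If $\A=0$ or $\A$ is a matrix, return $\sn\A$.

2. Solve \eqref{sdp} to find $U$ with ${\rm SDP}_q(\A)\leq U\leq2\,{\rm SDP}_q(\A)$.

3. Return
\[
L:=\max\Big\{\big(U/(n^\varepsilon\fn\A^\theta)\big)^{1/(1-\theta)},~n^{-(d-1)/2}\fn\A\Big\}.
\]
\end{boxedminipage}

\medskip\noindent
\begin{boxedminipage}{0.97\textwidth}\small
\begin{equation}\label{algB}
{\rm Algorithm}~v={\rm value\_\ell_1}(\A,\omega_1,\ldots,\omega_d)\tag{B}
\end{equation}
1. Compute $v_1$ from \eqref{eq:v1}.

2. For every $J\subseteq[d]$ with $|J|\geq2$, and every subtensor $\B$ obtained by fixing the indices of the modes outside $J$, compute
\[
{\rm dense\_bound}(\B)-\sqrt n\sum\nolimits_{j\in J}\omega_j-\sum\nolimits_{j\notin J}\omega_j .
\]
3. Return the largest number $v$ found in Steps 1 and 2.
\end{boxedminipage}
\medskip

Both algorithms are deterministic and run in polynomial time for fixed $d$ and $\varepsilon$.

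\subsection{The relaxation and Kronecker powers}

For a tensor $\B\in\R^{R_1\times\cdots\times R_d}$, define
\[
\Lambda(\B):=\sup_{K\geq1}\sn{\B^{\otimes K}}^{1/K}.
\]
Let $P$ be a matrix with orthonormal rows. Then
\begin{equation}\label{eq:Lambda}
\Lambda(\B^{\otimes b})\leq\Lambda(\B)^b,\qquad
\Lambda(\B\times_jP)\leq\Lambda(\B),\qquad
\fn\B\leq\Lambda(\B)\prod\nolimits_jR_j^{1/4}.
\end{equation}
The first two relations are immediate. For the third, evaluate $\B^{\otimes2}$ at the vectorized matrices $I/\sqrt{R_j}$, which gives $\fn\B^2/\prod_j\sqrt{R_j}$. This test is familiar from quantum information theory \cite{hw}.

Pseudo-expectations satisfy the Cauchy--Schwarz inequality. Fix a power of two $\kappa\geq d$. Padding with the constant $1$ and applying that inequality repeatedly, we get, when the level is large enough,
\begin{equation}\label{eq:holder}
|\pE f_1\cdots f_l|\leq\prod\nolimits_{j=1}^l(\pE f_j^\kappa)^{1/\kappa},\qquad l\leq\kappa .
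\end{equation}

Let $\bu$ be a vector of $R$ polynomials and let $0\leq t\leq1$. We measure how much of its mass can lie in a small subspace by
\[
s_t(\bu):=\max_P\frac{(\pE\|P\bu\|^2)^{1/2}}{({\rm rank}\,P)^{t/4}},\qquad
S_{t,m}(\bu):=\max_{1\leq k\leq m}s_t(\bu^{\otimes k})^{1/k},
\]
where $P$ ranges over nonzero matrices with orthonormal rows. The quantity $S_{t,m}$ is nondecreasing in $m$. Directly from the definition,
\begin{equation}\label{eq:S}
\begin{gathered}
S_{t,m}(P\bu)\leq S_{t,m}(\bu),\qquad S_{t,m}(\bu^{\otimes b})\leq S_{t,mb}(\bu)^b,\\
(\pE\|\bu\|^{2k})^{1/(2k)}\leq R^{t/4}S_{t,m}(\bu)\quad(k\leq m).
\end{gathered}
\end{equation}

We will pass from $t=1$, where the Frobenius norm controls the relaxation, to $t=0$, where $\Lambda$ does. This is done in small steps and one mode at a time. Fix $\delta$ with $1/\delta$ a positive integer. For $t\in\{0,\delta,\ldots,1-\delta\}$ and $0\leq i\leq d$, and also for $(t,i)=(1,0)$, let $H(t,i)$ be the following statement.

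\begin{quote}
For every $\eta>0$ there are integers $q\geq m\geq2$ and a constant $C\geq1$ such that, for all $N\geq2$, all $\B\in\R^{R_1\times\cdots\times R_d}$ with $R_j\leq N$, and all pseudo-expectations of level $q$,
\begin{equation}\label{eq:H}
|\pE\,\B\x_1\cdots\x_d|\leq CN^\eta\,\Lambda(\B)^{1-t}\fn\B^t\prod\nolimits_{j=1}^dw_j ,
\end{equation}
where $w_j=S_{t+\delta,m}(\x_j)R_j^{\delta/2}$ for $j\leq i$, and $w_j=S_{t,m}(\x_j)R_j^{\delta/4}$ for $j>i$.
\end{quote}
No norm constraints are imposed on $\pE$ in this statement.

\begin{lemma}\label{lem:base}
$H(1,0)$ holds. For $t<1$, $H(t+\delta,0)$ implies $H(t,d)$.
\end{lemma}
\begin{proof}
The second claim follows from $\fn\B^\delta\leq\Lambda(\B)^\delta\prod_jR_j^{\delta/4}$.

For the first, put $\mathcal T:=\pE\,\x_1\circ\cdots\circ\x_d$. The left side of \eqref{eq:H} is at most $\fn\B\fn{\mathcal T}$. Let $\pE_2:=\pE\otimes\pE$ act on two copies $\x_j,\x_j'$ of the variables. It is nonnegative on squares, since a Kronecker product of positive semidefinite matrices is positive semidefinite. By \eqref{eq:holder},
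\[
\fn{\mathcal T}^2=\pE_2\prod_j\langle\x_j,\x_j'\rangle\leq\prod_j\big(\pE_2\langle\x_j,\x_j'\rangle^\kappa\big)^{1/\kappa}=\prod_j\fn{\Sigma_j}^{2/\kappa},
\]
where $\Sigma_j:=\pE\,\bu_j\bu_j^\top$ and $\bu_j:=\x_j^{\otimes\kappa/2}$. The $l$ largest eigenvalues of $\Sigma_j$ sum to at most $s_1(\bu_j)^2\sqrt l$, so the $l$-th is at most $s_1(\bu_j)^2/\sqrt l$. Hence $\fn{\Sigma_j}^2\leq(1+\kappa\ln N)S_{1,\kappa}(\x_j)^{2\kappa}$. This proves $H(1,0)$ with $m=\kappa$.
\end{proof}

The next lemma is the central step. To control the partial gradient in one mode, we feed projections of its Kronecker powers back into the tensor.

\begin{lemma}\label{lem:step}
For $t<1$ and $1\leq i\leq d$, $H(t,i)$ implies $H(t,i-1)$.
\end{lemma}
\begin{proof}
Given $\eta$, take $m,q,C$ from $H(t,i)$. Choose an integer $r\geq1$ with $d2^{-r}\leq\eta$, and put $m':=\kappa m^r$ and $q':=dm'q$. Let $\pE$ have level $q'$, which suffices for all polynomials below. For $j\neq i$ let $w_j$ be as in \eqref{eq:H}, with $m'$ in place of $m$. Put
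\[
F:=\fn\B,\qquad W:=\Lambda(\B)^{1-t}F^t\prod\nolimits_{j\neq i}w_j .
\]
Since $\eta$ is arbitrary, it is enough to show that
\begin{equation}\label{eq:goal}
|\pE\,\B\x_1\cdots\x_d|\leq(1+\log_2N)\,CN^{2\eta}\,W\,S_{t,m'}(\x_i)R_i^{\delta/4}.
\end{equation}

\emph{Splitting the mode.} Order a basis of left singular vectors of the mode-$i$ unfolding of $\B$ by decreasing singular value. Group them according to the index ranges $[2^a,2^{a+1})$. This writes $\B\x_1\cdots\x_d$ as a sum of at most $1+\log_2N$ terms of the form $\langle\g,Q\x_i\rangle$. Here the rows of $Q$ are the vectors of one group,
\[
\g:=G\bigotimes\nolimits_{j\neq i}\x_j ,
\]
and $G$ is the mode-$i$ unfolding of $\B':=\B\times_iQ$. Fix one group and let $R\leq R_i$ be its size. The $l$-th squared singular value is at most $F^2/l$, and so
\begin{equation}\label{eq:flat}
\sn G^2\leq F^2/R .
\end{equation}
Put $a_k:=S_{t+\delta,k}(\g)$. By Cauchy--Schwarz and \eqref{eq:S},
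\begin{equation}\label{eq:pair}
|\pE\langle\g,Q\x_i\rangle|\leq a_1\,S_{t,m'}(\x_i)\,R^{t/2+\delta/4}.
\end{equation}
Let $Z:=CN^\eta WR^{-t/2}$. By \eqref{eq:pair}, the bound \eqref{eq:goal} will follow from $a_1\leq N^\eta Z$.

\emph{A recursion.} Let $b\leq k\leq m^{r-1}$. Let $P$ attain $s:=s_{t+\delta}(\g^{\otimes b})$, and let $D$ be its rank. We apply $H(t,i)$, with $N^b$ in place of $N$, to the tensor $\B'':=\B'^{\otimes b}\times_iP$. We substitute $P\g^{\otimes b}$ in mode $i$ and $\x_j^{\otimes b}$ in the other modes. This substitution turns $\pE$ into a pseudo-expectation of level at least $q$. The left side of \eqref{eq:H} becomes
\[
\pE\|P\g^{\otimes b}\|^2=s^2D^{(t+\delta)/2}.
\]
On the right side, \eqref{eq:Lambda} and \eqref{eq:flat} give $\Lambda(\B'')\leq\Lambda(\B)^b$ and $\fn{\B''}^2\leq D(F^2/R)^b$. By \eqref{eq:S}, the factor of a mode $j\neq i$ is at most $w_j^b$, and the factor of mode $i$ is at most $a_{mk}^bD^{\delta/2}$. Therefore
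\[
s^2D^{(t+\delta)/2}\leq Z^b\,a_{mk}^b\,D^{t/2}D^{\delta/2}.
\]
The powers of $D$ cancel. Taking $b$-th roots and maximizing over $b\leq k$, we obtain
\begin{equation}\label{eq:rec}
a_k^2\leq Z\,a_{mk},\qquad k\leq m^{r-1}.
\end{equation}

\emph{Closing the recursion.} Let $k\leq m^r$. Since $\sn G\leq F$, the polynomial $F^{2k}\prod_{j\neq i}\|\x_j\|^{2k}-\|\g\|^{2k}$ is a sum of squares. By \eqref{eq:holder} and \eqref{eq:S},
\[
s_{t+\delta}(\g^{\otimes k})^{1/k}\leq(\pE\|\g\|^{2k})^{1/(2k)}\leq FN^{(d-1)/4}\prod\nolimits_{j\neq i}w_j .
\]
Also $F\leq N^{d/4}\Lambda(\B)^{1-t}F^t$ by \eqref{eq:Lambda}. Hence $a_{m^r}\leq N^{d/2}W\leq N^dZ$. Applying \eqref{eq:rec} $r$ times gives $a_1\leq N^{d/2^r}Z\leq N^\eta Z$, as required.
\end{proof}

\begin{lemma}\label{lem:sdpLambda}
There are $q$ and $C$, depending only on $d$ and $\varepsilon$, such that ${\rm SDP}_q(\A)\leq Cn^{\varepsilon/2}\Lambda(\A)$ for $n\geq2$.
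\end{lemma}
\begin{proof}
Choose $\delta\leq\varepsilon/d$. Lemmas~\ref{lem:base} and~\ref{lem:step} give $H(0,0)$ after finitely many steps. Apply it with $\eta=\varepsilon/4$ and $N=n$. A feasible point of \eqref{sdp} has $S_{0,m}(\x_j)\leq1$, so $\prod_jw_j\leq n^{d\delta/4}\leq n^{\varepsilon/4}$.
\end{proof}

\subsection{Spectral norms of Kronecker powers}

We now bound $\Lambda$. Let $\B$ be a real tensor of order $h$. Padding with zeros, we may assume that all its modes have the same dimension $R\geq2$. Consider
\[
\mathcal H_k:=\bigotimes\nolimits_{j=1}^h(\mathbb C^R)^{\otimes k},
\]
which has $k$ \emph{sites} for each of the $h$ modes. A tuple $a\in[k]^h$ selects one site for each mode. Let $\Pi_a$ act as ${\rm vec}(\B){\rm vec}(\B)^\top$ on the selected sites and as the identity elsewhere. Thus $\langle\xi,\Pi_a\xi\rangle$ is the squared norm of the vector obtained by contracting $\xi\in\mathcal H_k$ with $\B$ at $a$.

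The following is a finite quantum de Finetti bound. We include the standard symmetric-subspace argument \cite{nop,harrow}.

\begin{lemma}\label{lem:box}
For $s=R^2$, the largest eigenvalue $\lambda$ of $s^{-h}\sum_{a\in[s]^h}\Pi_a$ on $\mathcal H_s$ is at most $4^h\sn\B^2$.
\end{lemma}
\begin{proof}
The operator commutes with permutations of the sites within each mode, and so does the projector onto its top eigenspace. Let $\xi$ be the normalized vectorization of this projector. It lies in $\bigotimes_j(\mathbb C^R\otimes\mathbb C^R)^{\otimes s}$ and is invariant under permutations of the doubled sites within each mode. For $J\subseteq[h]$, let $\rho_J$ be the partial trace of $\xi\xi^*$ that keeps the first doubled site of each mode in $J$. Put $M_0:={\rm vec}(\B){\rm vec}(\B)^\top\otimes I$, acting on one doubled site per mode. By symmetry, $\lambda=\tr(\rho_{[h]}M_0)$.

Let $\z_1,\ldots,\z_h\in\mathbb C^R\otimes\mathbb C^R$ be independent standard complex Gaussian vectors. Put $\z:=\bigotimes_j\z_j$ and $w:=|\langle\bigotimes_j\z_j^{\otimes s},\xi\rangle|^2$. By Wick's formula, $\E(\z_j\z_j^*)^{\otimes(s+1)}$ is the sum of all permutations of $s+1$ sites. Each of these factors uniquely into a permutation of the first $s$ sites and either the identity or a transposition involving the last site. So, for every positive semidefinite $M$,
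\[
\E\big[w\langle\z,M\z\rangle\big]=(s!)^h\sum_{J\subseteq[h]}s^{|J|}\tr\big((\rho_J\otimes I)M\big),
\]
and all terms are nonnegative. For $M=M_0$ the right side is at least $(s!)^hs^h\lambda$. For $M=I$ it equals $(s!)^h(s+R^2)^h=(s!)^h(2s)^h$.

Splitting complex vectors into real and imaginary parts gives $|\B\y_1\cdots\y_h|^2\leq2^h\sn\B^2\prod_j\|\y_j\|^2$. View each $\z_j$ as a matrix and sum this over all choices of columns. We get $\langle\z,M_0\z\rangle\leq2^h\sn\B^2\|\z\|^2$. Hence $s^h\lambda\leq2^h\sn\B^2(2s)^h$.
\end{proof}

The next inequality is of weak multiplicativity type. Bounds of this type were proved for random quantum channels by Montanaro \cite{montanaro}; here the tensor is arbitrary.

\begin{lemma}\label{lem:network}
Every real tensor $\B$ of order $h$ satisfies $\Lambda(\B)^2\leq2^h\fn\B\sn\B$.
\end{lemma}
\begin{proof}
Given $\xi\in\mathcal H_l$, call $a\in[l]^h$ \emph{bad} if $\langle\xi,\Pi_a\xi\rangle>4^h\sn\B^2\|\xi\|^2$. By Lemma~\ref{lem:box}, the set of bad tuples contains no product $I_1\times\cdots\times I_h$ with all $|I_j|=R^2$. Erd\H os \cite{erdos} proved that, for fixed $h$ and $s$, a subset of $[l]^h$ containing no product of $h$ sets of size $s$ has $o(l^h)$ elements. So the fraction of bad tuples is at most a number $\beta_l$ that is independent of $\xi$ and tends to $0$ as $l\to\infty$.

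Fix $K$. Let $\pi$ permute the $k$ sites of each mode uniformly and independently, and put $f(\pi):=\langle\B^{\otimes k},\pi\B^{\otimes k}\rangle$. For $\mathcal C:=\B^{\otimes K}$ we have $f(\pi)^K=\langle\mathcal C^{\otimes k},\pi\mathcal C^{\otimes k}\rangle$. The average of $\pi$ is an orthogonal projector whose range contains all vectors $\bigotimes_j\y_j^{\otimes k}$. Therefore
\begin{equation}\label{eq:lowernet}
\sn{\B^{\otimes K}}^{2k}\leq\E f(\pi)^K .
\end{equation}

We generate $f(\pi)$ one contraction at a time. Start from $\xi_k:=\B^{\otimes k}\in\mathcal H_k$. Obtain $\xi_{l-1}\in\mathcal H_{l-1}$ by contracting $\xi_l$ with $\B$ at a uniformly random tuple of its remaining sites. The scalar $\xi_0$ has the distribution of $f(\pi)$. A contraction multiplies the norm by at most $\fn\B$, and by at most $2^h\sn\B$ if the tuple is not bad. Conditioning on the previous steps, we get
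\[
\E|f(\pi)|^K\leq\fn\B^{Kk}\prod_{l=1}^k\Big((2^h\sn\B)^K+\beta_l\fn\B^K\Big).
\]
Combine this with \eqref{eq:lowernet}, take $k$-th roots, and let $k\to\infty$. The result is $\sn{\B^{\otimes K}}^2\leq(2^h\fn\B\sn\B)^K$.
\end{proof}

Applying this to trees built from $\A$ lowers the exponent of the Frobenius norm from $1/2$ to $\theta$.

\begin{lemma}\label{lem:tree}
For $d\geq3$, we have $\Lambda(\A)\leq2^{(d-2)/2}\fn\A^\theta\sn\A^{1-\theta}$.
\end{lemma}
\begin{proof}
Arrange $c$ copies of $\A$ in a tree, where each edge contracts a mode of one copy with the same mode of another. The resulting tensor $\B$ has order $(d-2)c+2$. We claim that $\sn\B=\sn\A^c$. The upper bound holds because, by Cauchy--Schwarz, the spectral norm is submultiplicative when two tensors are contracted along one mode. For the lower bound, let $\x_1,\ldots,\x_d$ attain $\sn\A$. Contracting $\A$ with all of them except $\x_j$ gives $\sn\A\x_j$. Place $\x_j$ on every open mode of type $j$ and remove leaves one at a time; the value is $\sn\A^c$.

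The tensor $\B^{\otimes K}$ is the same tree built from $\A^{\otimes K}$. So the claim also gives $\Lambda(\B)=\Lambda(\A)^c$.

Now let $\B_0:=\A$, and form $\B_{l+1}$ as follows. Take a new copy of $\A$. Contract its first mode with an open mode of type $1$ of $\B_l$, contract its modes $2,\ldots,d-1$ with $d-2$ further new copies, and leave its last mode open. The further copies supply open modes of type $1$, so the construction can continue. Contracting $\A$ with vectors $\y_1,\ldots,\y_{d-1}$ gives a vector of norm at most $\sn\A\prod_j\|\y_j\|$. Squaring and summing over the other open indices gives
\[
\fn{\B_{l+1}}\leq\sn\A\,\fn{\B_l}\,\fn\A^{d-2}.
\]
The tree $\B_l$ has $c=1+l(d-1)$ copies. Lemma~\ref{lem:network} therefore yields
\[
\Lambda(\A)^{2c}\leq2^{(d-2)c+2}\,\fn\A^{1+l(d-2)}\,\sn\A^{l+c}.
\]
Take $2c$-th roots and let $l\to\infty$.
\end{proof}

\subsection{Approximation bounds analysis}

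We first obtain the bounds for the relaxation and for Algorithm~\ref{algA}.

\begin{theorem}\label{th:sdp}
For fixed $d\geq3$ and $\varepsilon>0$ there is $q=q(d,\varepsilon)$ such that, for large $n$,
\begin{equation}\label{eq:sdpbound}
\sn\A\leq{\rm SDP}_q(\A)\leq\tfrac12n^\varepsilon\fn\A^\theta\sn\A^{1-\theta}.
\end{equation}
Consequently, the output $L$ of Algorithm~\ref{algA} satisfies
\begin{equation}\label{eq:L}
L\leq\sn\A\leq n^\varepsilon\fn\A^\theta L^{1-\theta}\leq n^{(d-2)/4+\varepsilon}L .
\end{equation}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:sdpLambda} and~\ref{lem:tree} give \eqref{eq:sdpbound}. It shows that the first term in the definition of $L$ is at most $\sn\A$. So is the second, because $\A$ has at most $n^{d-1}$ mode-$1$ fibers, each of norm at most $\sn\A$. The middle inequality of \eqref{eq:L} follows from $\sn\A\leq U$. The last follows from $\fn\A\leq n^{(d-1)/2}L$ and $\theta(d-1)/2=(d-2)/4$.
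\end{proof}

We can now prove the main bound. The case $\omega=0$ is included as $\gamma=-\infty$.

\begin{theorem}\label{th:main}
Fix $d\geq3$ and $\varepsilon>0$, and let $n$ be large. Let $\omega_1=\cdots=\omega_d=\omega=n^\gamma\|\A\|_\infty$, and let $v$ be the output of Algorithm~\ref{algB}.
\begin{enumerate}
\item[(i)] For every $\gamma$, $v$ is an $\alpha$-estimate with $\alpha=n^{e(\gamma)+2\varepsilon}$.
\item[(ii)] If $d\omega\leq\|\A\|_\infty/2$, then $v>0$ and $v$ has ratio $n^{\bar e(\gamma)+2\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each number in Step 2 of Algorithm~\ref{algB} is at most $\varphi(\A)$. To see this, use vectors attaining $\sn\B$ in the modes of $J$, which have $\ell_1$ norm at most $\sqrt n$, and basis vectors in the other modes. With Lemma~\ref{lem:fiber}, this gives $v\leq\varphi(\A)$ for any parameters.

Scale $\A$ and $\omega$ so that $\|\A\|_\infty=1$. Then $\fn\A\leq n^{d/2}$. With $L={\rm dense\_bound}(\A)$,
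\begin{equation}\label{eq:vlow}
v\geq v_1\geq1-d\omega,\qquad v\geq L-d\omega\sqrt n .
\end{equation}
In case (ii) we have $v\geq1/2$, and \eqref{eq:L} gives
\[
\varphi(\A)\leq\sn\A\leq n^{(d-2)/4+\varepsilon}(v+d\omega\sqrt n)\leq n^{(d-2)/4+\varepsilon}(1+2dn^{\gamma+1/2})\,v .
\]
This proves (ii).

For (i), take any unit vectors $\x_j$. Put $\lambda:=|\A\x_1\cdots\x_d|$ and $p_j:=\|\x_j\|_1\geq1$, and let $p$ be the mean of the $p_j$. We must show that
\[
\Delta:=\lambda/\alpha-d\omega p\leq v .
\]

\emph{Case 1: $L\geq2d\omega\sqrt n$.} Then $v\geq L/2$, so it suffices to show that $\sn\A\leq n^{e(\gamma)+\varepsilon}L$. For $\gamma\leq0$ this follows from \eqref{eq:L} and $e(\gamma)\geq(d-2)/4$. For $\gamma>0$ we have $1\leq\fn\A/L\leq n^{(d-1)/2-\gamma}$. Since $\theta\leq1/2$, \eqref{eq:L} gives
\[
\sn\A/L\leq n^\varepsilon(\fn\A/L)^\theta\leq n^{(d-1)/4-\gamma/2+\varepsilon}.
\]

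\emph{Case 2: $L<2d\omega\sqrt n$ and $\gamma\leq0$.} By \eqref{eq:L}, $\lambda\leq2dn^{d/4+\varepsilon}\omega$. If $\gamma\leq-1/4$, then $e(\gamma)\geq d/4+\gamma$. Hence $\lambda/\alpha\leq1$ and $\Delta\leq1-d\omega\leq v$.

If $-1/4<\gamma\leq0$, then $\lambda/\alpha\leq\omega n^{1/4}$. When some $p_j\geq n^{1/4}+1$, this gives $\Delta\leq-d\omega\leq v$. Otherwise $p_1\cdots p_{d-1}\leq(2n^{1/4})^{d-1}\leq\alpha$, and Lemma~\ref{lem:fiber} gives $\Delta\leq v_1$.

\emph{Case 3: $L<2d\omega\sqrt n$ and $\gamma>0$.} Here we use the middle inequality of \eqref{eq:L}. Since $d\theta/2+(1-\theta)/2=d/4$, it gives
\[
\lambda\leq2d\,n^{d/4+\varepsilon}\omega^{1-\theta}.
\]
We also have $\lambda\leq p_1\cdots p_d\leq p^d$. Take the geometric mean of these two bounds with weights $(d-1)/d$ and $1/d$. As $(1-\theta)(d-1)/d=1/2$,
\[
\lambda\leq2d\,n^{(d-1)/4+\varepsilon}\omega^{1/2}p\leq\alpha\omega p .
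\]
If $p\geq2$, then $\Delta\leq-2(d-1)\omega\leq-d\omega\leq v$. If $1\leq p\leq2$, then $\lambda\leq p^d\leq1+2^d(p-1)$. Since $\alpha\geq2^d$ and $\omega\geq1$, we get $\lambda/\alpha\leq1+d\omega(p-1)$. Hence $\Delta\leq1-d\omega\leq v$.
\end{proof}

The largest exponent in \eqref{eq:e} remains valid for unequal parameters.

\begin{theorem}\label{th:general}
Fix $d\geq3$ and $\varepsilon>0$, and let $n$ be large. For arbitrary $\omega_1,\ldots,\omega_d\geq0$, the output of Algorithm~\ref{algB} is an $\alpha$-estimate with $\alpha=3n^{(d-1)/4+\varepsilon}$.
\end{theorem}
\begin{proof}
We have already seen that $v\leq\varphi(\A)$. Define $\lambda$ and $p_j$ as above, and put $\Delta:=\lambda/\alpha-\sum_j\omega_jp_j$ and $J:=\{j:p_j>n^{1/4}\}$. If $|J|\leq1$, Lemma~\ref{lem:fiber} gives $\Delta\leq v_1$. If $\lambda/\alpha\leq\frac12\sum_{j\in J}\omega_jp_j$, then $\Delta\leq-\sum_j\omega_j\leq v_1$, because $p_j\geq2$ on $J$.

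In the remaining case, expand the vectors outside $J$ in the standard basis. Some subtensor $\B$ with modes $J$ satisfies $\lambda\leq n^{(d-|J|)/4}\sn\B$. Put $L:={\rm dense\_bound}(\B)$. Then $\sn\B\leq n^{(|J|-2)/4+\varepsilon}L$, so $L\geq3n^{1/4}\lambda/\alpha$. Moreover,
\[
\sqrt n\sum\nolimits_{j\in J}\omega_j\leq n^{1/4}\sum\nolimits_{j\in J}\omega_jp_j\leq2n^{1/4}\lambda/\alpha .
\]
The number computed for $\B$ in Step 2 is thus at least $\lambda/\alpha-\sum_{j\notin J}\omega_j\geq\Delta$.
\end{proof}

\begin{remark}
If $v=v_1$, soft thresholding a fiber gives a feasible point of value $v$. Otherwise, the analysis proves that a feasible point of value at least $v$ exists, but does not construct it.
\end{remark}

\section{Hard Examples}\label{sec:hard}

We now show that the exponents are optimal, under the following standard assumption.

\medskip\noindent{\bf Planted clique hypothesis.} For every fixed $0<\eta<1/2$, no randomized polynomial-time algorithm distinguishes, with error probability $o(1)$, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\eta}\rceil$ random vertices.
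\medskip

We use the parity tensor of Frieze and Kannan \cite{fk} and Brubaker and Vempala \cite{bv}. Split the vertices of a graph on $dN$ vertices into fixed classes $V_1,\ldots,V_d$ of size $N$. Let $E_{ii'}=1$ for edges and $E_{ii'}=-1$ for non-edges, and define
\[
\mathcal P_{i_1\cdots i_d}:=\prod\nolimits_{a<b}E_{i_ai_b},\qquad i_j\in V_j .
\]
For a random graph, the spectral norm of the parity tensor is bounded in \cite{bv}. We need a bound in terms of $\ell_1$ norms, and the proof follows their induction.

\begin{lemma}\label{lem:null}
There is $C_d$ such that, for $\nu:=\lceil C_d\log^{d-1}N\rceil$, the following holds with probability $1-o(1)$ over $G(dN,1/2)$. For all vectors with $\|\y_j\|\leq1$,
\begin{equation}\label{eq:null}
|\mathcal P\y_1\cdots\y_d|\leq\nu\sum\nolimits_j\|\y_j\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
First consider indicator vectors of nonempty sets $I_j\subseteq V_j$ of sizes $s_j$. After a union bound over the orderings of the modes, we may assume $s_1\geq\cdots\geq s_d$. Define
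\[
b_l(i_1,\ldots,i_l):=\sum_{i_{l+1}\in I_{l+1},\ldots,i_d\in I_d}~\prod_{a<c,~c>l}E_{i_ai_c},\qquad b_d:=1 .
\]
For $1\leq l<d$,
\[
b_l(i_1,\ldots,i_l)=\sum_{i_{l+1}\in I_{l+1}}E_{i_li_{l+1}}\Big[b_{l+1}(i_1,\ldots,i_{l+1})\prod_{a<l}E_{i_ai_{l+1}}\Big].
\]
The bracket does not involve the pairs between $V_l$ and $V_{l+1}$. Condition on all other pairs, and fix $i_1,\ldots,i_{l-1}$ and $I_l,\ldots,I_d$. The variables $b_l$, $i_l\in I_l$, are then independent Rademacher sums with variances $\sigma^2(i_l)=\sum_{i_{l+1}}b_{l+1}^2$. Each satisfies $\E\exp(b_l^2/(4\sigma^2(i_l)))\leq\sqrt2$, where $0/0:=0$. Hence
\[
\Pr\Big[\sum\nolimits_{i_l\in I_l}b_l^2/\sigma^2(i_l)>Cs_l\ln N\Big]\leq2^{s_l/2}N^{-Cs_l/4}.
\]
For given $s_l$ there are at most $N^d(N+1)^{ds_l}$ choices of the fixed indices and sets. So for a large constant $C$, with probability $1-o(1)$ none of these events occurs.

Let $\mu_l$ be the maximum over $i_1,\ldots,i_{l-1}$ of the mean of $b_l^2$ over $i_l\in I_l$. We have shown that $\mu_l\leq(C\ln N)s_{l+1}\mu_{l+1}$, and $\mu_d=1$. Thus
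\begin{equation}\label{eq:sets}
|\mathcal P\mathbf 1_{I_1}\cdots\mathbf 1_{I_d}|\leq s_1\sqrt{\mu_1}\leq(C\ln N)^{(d-1)/2}\sum_js_j\prod_{k\neq j}\sqrt{s_k}.
\end{equation}

A general vector can be written as $\y=\int_0^\infty(\mathbf 1_{I^+(t)}-\mathbf 1_{I^-(t)})\,dt$, where $I^\pm(t):=\{i:\pm\y(i)>t\}$. We have $\int(|I^+|+|I^-|)\,dt=\|\y\|_1$. If $y_1^*\geq y_2^*\geq\cdots$ are the absolute entries of $\y$, then
\[
\int\big(\sqrt{|I^+|}+\sqrt{|I^-|}\big)\,dt\leq2\sum\nolimits_ly_l^*/\sqrt l\leq2\sqrt{1+\ln N}\,\|\y\| .
\]
Integrating \eqref{eq:sets} proves \eqref{eq:null}.
\end{proof}

\begin{theorem}\label{th:hard}
Assume the planted clique hypothesis. Fix $d\geq3$, $\varepsilon>0$ and a rational $\gamma<(d-1)/2$. Consider instances $\A\in\R^{n\times\cdots\times n}$ with a common parameter satisfying $n^\gamma\leq\omega/\|\A\|_\infty\leq2n^\gamma$. No randomized polynomial-time algorithm outputs an $n^{e(\gamma)-\varepsilon}$-estimate with probability at least $2/3$ on all such instances with $n$ large. If $\gamma<0$, none achieves ratio $n^{\bar e(\gamma)-\varepsilon}$.
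\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ is small and rational. Put $\eta:=\varepsilon/(2d)$ and $\alpha:=n^{e(\gamma)-\varepsilon}$. Take a planted clique instance on $dN$ vertices and form $\mathcal P$. In the null case, \eqref{eq:null} holds with probability $1-o(1)$. In the planted case, with probability $1-o(1)$ each class contains at least $k:=\lceil N^{1/2-2\eta}\rceil$ clique vertices. Then $\mathcal P$ has an all-one $k\times\cdots\times k$ subtensor. In each range of $\gamma$ we build an instance on which a correct output separates the two cases. Repetition and a majority vote then contradict the hypothesis.

\emph{The range $\gamma\leq0$.} Put $n:=N+1$, $\beta:=\min\{-\gamma,1/2\}$ and $M:=\nu\lceil n^\beta\rceil$. Note that
\[
e(\gamma)=d/4-\max\{\beta,1/4\},\qquad\bar e(\gamma)=d/4-\beta .
\]
Let $\A$ equal $\mathcal P$ on $[N]^d$, equal $M$ at $(n,\ldots,n)$, and vanish elsewhere. Choose a rational $\omega\in[Mn^\gamma,2Mn^\gamma]$. Then $\omega\leq4\nu$, and $\omega\geq\nu$ if $\gamma\geq-1/2$.

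In the null case, \eqref{eq:null} gives $\varphi(\A)\leq M$ if $\gamma\geq-1/2$, and $\varphi(\A)\leq M+d\nu\sqrt N$ otherwise. So a correct output is at most $(d+1)M=n^{\beta+o(1)}$. In the planted case, the normalized indicator vectors of the all-one subtensor give
\[
\varphi(\A/\alpha)\geq k^{d/2}/\alpha-4d\nu\sqrt k\geq n^{\max\{\beta,1/4\}+\varepsilon/2-o(1)},
\]
since $k^{d/2}=n^{d/4-\varepsilon/2+o(1)}$ and $\sqrt k\leq n^{1/4}$. They also give $\varphi(\A)\geq k^{d/2}/2$, so that $\varphi(\A)/n^{\bar e(\gamma)-\varepsilon}\geq n^{\beta+\varepsilon/2-o(1)}$. Under either guarantee the output exceeds $(d+1)M$.

\emph{The range $0<\gamma<(d-1)/2$.} Put
\[
\tau:=\frac{2\gamma}{d-1},\qquad m:=\lfloor N^{\tau/(1-\tau)}\rfloor,\qquad n:=\lceil\nu^{1/\gamma}N^{1/(1-\tau)}\rceil\geq Nm .
\]
Form $\A$ by repeating every index of $\mathcal P$ $m$ times in each mode and padding with zeros to dimension $n$. Then $\|\A\|_\infty=1$. Choose a rational $\omega\in[n^\gamma,2n^\gamma]$. These choices give
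\[
\nu m^{(d-1)/2}\leq\omega=O(\nu m^{(d-1)/2}),\qquad N^{(d-1)/4}=n^{e(\gamma)-o(1)} .
\]

Given unit vectors $\x_j$, let $\y_j(i)$ be $m^{-1/2}$ times the sum of $\x_j$ over the copies of $i$. Then $\|\y_j\|\leq1$, $\|\y_j\|_1\leq m^{-1/2}\|\x_j\|_1$ and $\A\x_1\cdots\x_d=m^{d/2}\mathcal P\y_1\cdots\y_d$. In the null case, \eqref{eq:null} therefore gives $\varphi(\A)\leq0$. In the planted case, $\A$ has an all-one subtensor of side $km$, and so
\[
\varphi(\A/\alpha)\geq\sqrt{km}\,\Big(\frac{(km)^{(d-1)/2}}{\alpha}-d\omega\Big)
\geq\sqrt k\,m^{d/2}\big(n^{\varepsilon/2-o(1)}-O(\nu)\big)\geq1 .
\]
The sign of the output separates the two cases.
\end{proof}

\begin{remark}
The second construction shows that, under the same hypothesis, the sign of $\varphi(\A)$ cannot be decided in polynomial time when $0<\gamma<(d-1)/2$. This is why \eqref{eq:estimate} replaces \eqref{eq:ratio} in that range. The case $\gamma=0$ shows that the exponent in Theorem~\ref{th:general} is optimal in the worst case over the parameters.
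\end{remark}

\section{Conclusions}\label{sec:concl}

We combined soft thresholding of fibers with a semidefinite relaxation of constant level to estimate the optimal value of $\ell_1$-regularized rank-$1$ tensor approximation. For every fixed order and a common parameter $\omega=n^\gamma\|\A\|_\infty$, the exponent is $e(\gamma)$ in the sense of \eqref{eq:estimate}, and $\bar e(\gamma)$ in the sense of \eqref{eq:ratio} when $\gamma<0$. Both are optimal under the planted clique hypothesis. The lower bounds also apply to algorithms that return vectors. We have not shown that vectors achieving these exponents can be found in polynomial time, and we have not treated the $\ell_0$-constrained model.

\end{document}
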